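# Exact Generation of Hamming Balls with Nearly Optimal Locality and Optimal Decision Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network generates a set exactly if every seed yields a member of the set and every member arises from some seed. Known ReLU networks generate edit-distance balls exactly, but each of their outputs may inspect the whole seed. How much of the seed an output must see is unknown even for Hamming balls. For radius $n/2$ this is the open problem of the locality of proof systems for Majority, where the best bounds are $\Omega(\sqrt{\log n})$ and $O(\log^2 n)$. In this paper we improve both bounds and show that the answer is $(\log n)^{1+o(1)}$. For every radius $1\le d\le n/2$, locality $\Omega(\log n)$ is necessary and locality $O(\log n\,(\log\log n)^5)$ is sufficient. When outputs may query the seed adaptively, we show that the optimal number of queries is $\Theta(\log(n/d)+\sqrt{\log n})$. Both constructions read the seed as a list of requests against an edit budget and cancel excessive requests locally.

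## 1 Introduction

A generative network turns a seed into an object such as a string or a graph. Trained networks usually come with statistical guarantees only. In exact generation, the range of the network must equal a prescribed set. Ghafoor and Akutsu [1, 2] constructed constant-depth ReLU networks for the graphs and trees within a given edit distance of a source. Their key idea is to read the seed as an edit script and to repair a bad script instead of rejecting it. In [1] a seed may request up to $3d$ operations, and a running sum cancels those that exceed the budget $d$.

This repair is global, because one operation may be cancelled on account of all the others. It is natural to ask how local it can be made. The question already arises for edge insertions and deletions on a fixed vertex set, where the edit ball is a Hamming ball.

In complexity theory, exact generators are called proof systems. Their *locality* is the largest number of seed bits on which one output bit depends. Beyersdorff et al. [3] began the study of proof systems of constant locality. They showed that Majority, the ball of radius $\lfloor n/2\rfloor$ around $1^n$, needs locality $\Omega(\log^* n)$. Krebs, Limaye, Mahajan and Sreenivasaiah [4] achieved locality $O(\log^2 n)$ by placing a counter at each node of a binary tree. Filmus, Leigh, Riazanov and Sokolov [5] raised the lower bound to $\Omega(\sqrt{\log n})$ and pointed out the remaining quartic gap.

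A second standard measure is *decision depth*, in which each output is computed by a decision tree [5, 6]. Switching networks give decision depth $O(\log n)$ for Majority [6, 7], and the bound of [5] implies $\Omega(\log\log n)$. We know of no better earlier bounds for exact generation.

In this paper we determine the locality of every Hamming ball of radius at most $n/2$ up to a factor $O((\log\log n)^5)$, and its decision depth up to a constant factor. Our constructions have local steps that resemble the cancellation step of [1]. The first clips requests at every vertex of a flow network. The second offers more than $d$ operations and makes each regular operation conditional on one small consistency test.

Several ingredients come from earlier work. Hierarchical counters whose failure overrides outputs are due to [4]. Classifying seed bits by the number of outputs they affect, and then counting dependencies, follows [3, 5]. Summation over dyadic scales is familiar from superconcentrators [8]. The use of cut sampling to round flows is borrowed from work on the travelling salesman problem [9].

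Section 2 gives the definitions and tools. Sections 3 and 4 prove the lower and upper bounds on locality, and Sections 5 and 6 those on decision depth. Section 7 compares the results with earlier ones, and Section 8 concludes.

## 2 Preliminaries

Logarithms have base 2, and $[n]=\{1,\dots,n\}$ is the set of *positions*. We identify a binary string with the set of positions of its ones. Let
$$B_d=\{y\in\{0,1\}^n:|y|\le d\}.$$
A *$B_d$-generative network* is a map $f=(f_1,\dots,f_n)$ from binary seeds of some fixed length onto $B_d$. As in [3, 4, 5], the seed length is unrestricted and no uniformity is required. Negating outputs moves the centre of the ball to any given string, so Majority is the case $d=\lfloor n/2\rfloor$.

Let $I_i$ be the set of seed bits that $f_i$ may read. The locality of $f$ is $\max_i|I_i|$. The network has decision depth at most $q$ if each $f_i$ has a decision tree of depth at most $q$. The *degree* $\deg(s)$ of a seed bit $s$ is the number of sets $I_i$ that contain it. For $D\ge1$, let $N_D(i)$ consist of $i$ and all positions that share with $i$ a seed bit of degree at most $D$. For a collection $S$ of positions, put $N_D(S)=\bigcup_{i\in S}N_D(i)$.

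**Lemma 1.** *Let $f$ be $B_d$-generative. Suppose that $|f(x)|=d$ and that $f(x)$ is disjoint from $N_D(i)$. Then $f_i(x')=0$ for every seed $x'$ that agrees with $x$ on all bits of degree greater than $D$.*

*Proof.* Let $x''$ agree with $x'$ on $I_i$ and with $x$ elsewhere. Then $f(x'')$ agrees with $f(x)$ outside $N_D(i)$, where it already has $d$ ones. Hence $f_i(x')=f_i(x'')=0$. ∎

A *flow* assigns a real number, possibly negative, to each edge of a directed multigraph. Undirected edges are oriented arbitrarily. The *boundary* of a flow is its vector of net outflows, and a *circulation* is a flow with boundary zero. We write $\delta(U)$ for the number of edges with exactly one end in $U$. We use three published results. The first two are standard [10], and the third is Karger's sampling theorem [11].

- **(F1)** A flow with integral boundary can be rounded, each value up or down, to an integral flow with the same boundary.
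- **(F2)** A vector $b$ on the vertices is the boundary of a flow with values in $[-c,c]$ if and only if $|\sum_{v\in U}b_v|\le c\,\delta(U)$ for every vertex set $U$.
- **(F3)** There is a constant $c_0$ with the following property. If a multigraph on at most $N$ vertices is $M$-edge-connected and $p=c_0(\log N)/M\le1$, then some subgraph contains between $p\,\delta(U)/2$ and $2p\,\delta(U)$ edges of every cut $U$.

Call a nonempty vertex set $U$, possibly the whole set, *$M$-deficient* if $\delta(U)<M$.

**Lemma 2.** *The inclusion-minimal $M$-deficient sets of a multigraph are pairwise disjoint.*

*Proof.* Suppose that two distinct minimal sets $U,U'$ meet. Then $U\setminus U'$ and $U'\setminus U$ are nonempty proper subsets of them. Since $\delta(U\setminus U')+\delta(U'\setminus U)\le\delta(U)+\delta(U')<2M$, one of these subsets is deficient, a contradiction. ∎

In both constructions, $n$ is assumed to be sufficiently large. A seed field that encodes no legal value is read as a fixed legal value.

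## 3 Local $B_d$-generative Networks: Lower Bound

We define the *average locality* of $f$ as $\ell=\frac1n\sum_i|I_i|=\frac1n\sum_s\deg(s)$. Theorem 1 shows that even this average must be logarithmic.

**Theorem 1.** *For $1\le d\le n/2$, every $B_d$-generative network has average locality at least $(\log n-5)/33$.*

*Proof.* On a uniform seed, $f_i$ equals 1 with probability at least $2^{-|I_i|}$. By convexity $n2^{-\ell}\le d$, so
$$\ell\ge\log(n/d).\tag{1}$$
For a power of two $D$, let $H_D$ be the set of seed bits of degree greater than $D$, and put
$$\alpha_D=\frac1{nD}\sum_{\deg(s)\le D}\deg(s)^2,\qquad \beta_D=\frac{D|H_D|}{n}.$$
Summing a geometric series for each seed bit gives
$$\sum_D\alpha_D\le2\ell,\qquad\sum_D\beta_D\le2\ell.\tag{2}$$

*One scale.* We claim that $\alpha_D+\beta_D\ge1/8$ whenever $4n/d\le D\le n/4$. Suppose that $\alpha_D<1/8$. Since $D\ge8$, the average size of $N_D(i)$ is at most $1+\alpha_DD\le D/4$. Put $k=\lfloor n/D\rfloor\le d$. By Markov's inequality, at least half of the tuples $S\in[n]^k$ have $|N_D(S)|\le n/2$. Pair each such $S$ with every tuple $S'\in([n]\setminus N_D(S))^k$. This gives at least $\frac12(n^2/2)^k$ pairs.

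For an assignment $\rho$ to $H_D$, let $F_\rho$ be the set of positions that $\rho$ forces to zero. Given a pair $(S,S')$, choose a $d$-set that contains the entries of $S'$ and avoids $N_D(S)$. Take a seed generating this set, and let $\rho$ be its restriction to $H_D$. By Lemma 1, every entry of $S$ lies in $F_\rho$. No entry of $S'$ does.

One assignment $\rho$ therefore accounts for at most $|F_\rho|^k(n-|F_\rho|)^k\le(n^2/4)^k$ pairs. It follows that $2^{|H_D|}\ge2^{k-1}$. Hence $|H_D|\ge n/D-2\ge n/(2D)$ and $\beta_D\ge1/2$, which proves the claim.

*All scales.* The claim applies to at least $\log d-5$ powers of two. By (2), $32\ell\ge\log d-5$. Adding (1) proves the theorem. ∎

**Example 1.** Let $n=4$ and $d=2$. Suppose that positions 1 and 2 share no seed bit with positions 3 and 4. Then no bit has degree greater than 2, and $N_2(3)\subseteq\{3,4\}$. Lemma 1, applied to the output $1100$, makes $f_3$ identically zero. No such network generates $B_2$.

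## 4 Local $B_d$-generative Networks: Construction

We now send a budget of $d$ units through an acyclic graph with one sink per position. The seed requests amounts for the edges, and each vertex clips these requests to the budget it receives. The counters of [4] take up to $\log n$ bits each. We show that, when positions have several routes, every $d$-set can be supplied by a flow whose requests have much shorter descriptions.

**Theorem 2.** *For $1\le d\le n$, there exists a $B_d$-generative network with locality $O(\log n\,(\log\log n)^5)$.*

*Proof.* Put
$$L=\lceil\log n\rceil,\qquad m=4\lceil\log L\rceil^2,\qquad\lambda=2^{m/2},\qquad Q=16\lambda.$$
Let $K$ be the least power of two with $Km\ge16L$. For large $n$ we have $4m\le K\le L$ and $\lambda\ge L^{\log K+2}$. Moreover, $Q$ exceeds every fixed power of $L$.

*Codewords.* Give each position $i$ a word $w(i)$ consisting of $K$ symbols of $m$ bits each. We require the words to be distinct and to satisfy the following condition.

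> (∗) Any $Q$ of the words take more than $\lambda$ distinct values in each of more than $K/2$ coordinates.

Independent uniform words are distinct with probability $1-o(1)$. If (∗) fails, then some $Q$ words are confined to lists of $\lambda$ symbols in some $K/2$ coordinates. This has probability at most
$$n^Q\,2^K\,2^{m\lambda K/2}\,(\lambda/2^m)^{QK/2}\le2^{K+QKm(1/16+1/32-1/4)}=o(1).$$
So suitable words exist.

*The graph.* A *hub* is a pair $(I,a)$, where $I$ is a dyadic interval of $[K]$ and $a$ assigns a symbol to each coordinate in $I$. The graph consists of a source and the following trees, whose vertices other than hubs are all distinct.

- For each $\tau\in[K]$, an edge leads from the source to the root of a complete binary tree of depth $m$. Its leaves are the hubs $(\{\tau\},a)$. We call it *top tree $\tau$*, and count the edge from the source among its edges.
- Each hub $(I,a)$ with $I\ne[K]$ is the root of a complete binary tree of depth $m|I|$. Its leaves are the hubs $(I',a')$, where $I'\supset I$ is the dyadic interval of twice the length and $a'$ extends $a$.

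Edges point away from the source, and each branching of a tree specifies one further bit of a word. The *sink* of position $i$ is $([K],w(i))$. Its *$\tau$-route* is the unique path to this sink through top tree $\tau$. Delete all vertices and edges that lie on no route.

A vertex lies on a route of $i$ exactly when its specified bits agree with $w(i)$. In that case all its incoming edges lie on routes of $i$ as well. The routes of one position contain $O(Km)$ edges in top trees and $O(Km\log K)$ other edges. In particular, the graph has at most $n^2$ vertices.

*The network.* For each vertex other than a sink, the seed names one outgoing edge as the *default*. For every other outgoing edge it gives a request of the form
$$a_02^{t_0}+\sum_{k=1}^{g}a_k2^{t_k},\qquad 0\le a_0<4Q,\quad|a_k|\le L^2\ (k\ge1),\quad0\le t_k<L.\tag{3}$$
All parameters are integers. We take $g=2m^2+1$ on edges of top trees and $g=3$ elsewhere.

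The source has budget $d$, and the budget of any other vertex is its inflow. A vertex treats its requests in a fixed order. If $c$ units remain, a request $a$ receives $\min(c,\mathrm{ReLU}(a))$ units. The default edge receives what is left. Output $i$ is 1 exactly when its sink receives a positive amount and a private mask bit is 1.

The result is a nonnegative integral flow of total value $d$, so every output lies in $B_d$. Output $i$ depends only on its mask bit and on the fields at vertices of its routes. A request takes $O(m+g\log L)$ bits. The locality is therefore
$$O(Km\cdot m^2\log L+Km\log K\cdot m)=O(\log n\,(\log\log n)^5).$$
Because of the masks, it remains to generate each set $Y$ of size exactly $d$. Fix such a set. All choices below may depend on $Y$.

*Heavy vertices.* Let $\nu(v)$ be the number of positions of $Y$ that have a route through $v$. For an edge $e$ with head $v$, put $\nu(e)=\nu(v)$. The function $\nu$ does not increase along routes. At each vertex, choose as default an outgoing edge with the largest $\nu$.

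For each *scale* $t\in\{0,\dots,L-1\}$, put $M_t=2^tQ$. A vertex or edge is *$t$-heavy* if its value of $\nu$ is at least $2M_t$. We ignore scales at which the source is not heavy. The *exit* of a route is its last $t$-heavy vertex. It is neither the source nor a sink.

Define a multigraph $G^0_t$ on the $t$-heavy vertices as follows. For each $i\in Y$ and each pair of its routes with different exits, add an edge, called a *link*, between the two exits. Add also $M_t$ copies of every $t$-heavy default edge. At scale $t$, "deficient" means $M_t$-deficient. We now enlarge $G^0_t$ in two steps until it is $M_t$-edge-connected, using each non-default edge at only a few scales.

*Colouring the hubs.* Let $R$ be a minimal deficient set of $G^0_t$. No heavy default edge crosses its cut. Following such edges, we reach a vertex $u\in R$ with no heavy outgoing edge. At least $2M_t$ positions of $Y$ have an exit at $u$. Each of them that also has an exit outside $R$ contributes a link to the cut. Hence more than $M_t\ge Q$ positions have all their exits in $R$.

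By (∗), for more than $K/2$ coordinates $\tau$, we can choose $\lambda$ of these positions with distinct $\tau$-th symbols. Call such a coordinate *good for $R$*. The $\tau$-routes of the chosen positions share no hub.

Colour each hub independently and uniformly with one of the $L$ scales, and give the same colour to the edges of the tree rooted there. A route has $\log K$ hubs other than its sink. So the probability that none of the $\lambda$ routes has colour $t$ throughout, below its top tree, is at most
$$\exp(-\lambda L^{-\log K})\le\exp(-L^2).$$
By Lemma 2, there are at most $Ln^2K$ triples $(t,R,\tau)$. Fix a colouring that succeeds for all triples with $\tau$ good for $R$.

Obtain $G^1_t$ from $G^0_t$ by adding $M_t$ copies of every $t$-heavy edge of colour $t$. Let $U$ be deficient in $G^1_t$. It contains a minimal deficient set $R$ of $G^0_t$. For each $\tau$ good for $R$, follow the route of colour $t$ backwards from its exit until it is in top tree $\tau$. None of the edges traversed crosses the cut of $U$. Thus $U$ meets more than $K/2$ top trees.

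*Assigning the top trees.* Each top tree has fewer than $2^{m+1}$ vertices. By Lemma 2, $G^1_t$ therefore has at most $2^{m+2}$ minimal deficient sets. Assign each top tree to each scale independently with probability $4m/K$.

The probability that some minimal deficient set of some $G^1_t$ meets no tree assigned to $t$ is at most $L2^{m+2}e^{-2m}=o(1)$. A tree is assigned to $4mL/K\le m^2/4$ scales in expectation. By the Chernoff bound, the probability that some tree is assigned to more than $m^2$ scales is at most $K(e/4)^{m^2}=o(1)$. Fix an assignment for which neither event occurs.

Obtain $G^2_t$ from $G^1_t$ by adding $M_t$ copies of every $t$-heavy edge in the top trees assigned to $t$. Every deficient set of $G^2_t$ meets one of these trees, and hence contains the source. The complement of a proper deficient set would be deficient too, so no proper deficient set exists. Thus $G^2_t$ is $M_t$-edge-connected.

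Call a $t$-heavy edge *$t$-free* if $G^2_t$ contains copies of it. It then has at most $2M_t$ copies. A non-default edge is free at no more than $m^2$ scales if it belongs to a top tree, and at no more than one scale otherwise.

*Rounding the flow.* Start with the flow $\varphi$ that sends $1/K$ along each route of each position of $Y$. Then $\varphi(e)\ge\nu(e)/K$. We process the scales in decreasing order, adding one circulation at each.

At scale $t$, let $A$ be the set of $t$-heavy edges that are not $t$-free. Apply (F3) to $G^2_t$, with $p=2c_0(\log n)/M_t$, and let $T$ be the resulting subgraph. It is connected and spans the heavy vertices. Hence $A\cup T$ carries a circulation $z^0$ with $z^0(e)=-\varphi(e)$ for all $e\in A$. By (F1), after scaling, it also carries a circulation $z^1$ with values in $2^t\mathbb Z$ and $|z^0-z^1|<2^t$ on every edge. Put $z=z^0-z^1$. For $e\in A$,
$$\varphi(e)+z(e)\in2^t\mathbb Z,\qquad\text{and}\qquad z(e)=0\ \text{ if }\ \varphi(e)\in2^t\mathbb Z.\tag{4}$$

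The restriction of $z$ to $T$ sends at most $2^t\cdot2p\,\delta(U)$ across any cut $U$ of $G^2_t$. By (F2), we may replace this restriction by a flow on $G^2_t$ with the same boundary and with absolute values at most $2^{t+1}p=O(L/Q)$.

Transfer the new flow to the original graph. The values on copies of an edge are added to that edge. The value on a link is sent from one exit down its route to the sink, and then backwards along the other route to the other exit. These two route segments contain no $t$-heavy edge. Together with $z$ on $A$, this gives a circulation, which we add to $\varphi$.

This step changes a $t$-heavy edge by $O(2^tL)$. Any other edge $e$ is used by at most $K^2\nu(e)$ links, so it changes by $O(K^2\nu(e)L/Q)$. Since $2^t\le\nu(e)/Q$ whenever $e$ is $t$-heavy, the absolute changes on $e$ over all scales sum to
$$O(K^2L^2\nu(e)/Q)\le\nu(e)/K.$$
So the flow remains nonnegative throughout. It always delivers one unit to each sink of $Y$ and nothing to other sinks, which also gives $\varphi(e)\le\nu(e)$. After scale 0, round it to an integral flow $\hat\varphi$ by (F1).

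*Encoding the flow.* Let $e$ be a non-default edge. If $e$ is never heavy, then $\hat\varphi(e)<2Q$, which has the form (3). Otherwise let $t_0$ be the largest scale at which $e$ is heavy. For $t\le t_0$, let $s_t$ be the flow on $e$ after scale $t$, rounded down to a multiple of $2^t$. Then
$$\hat\varphi(e)=s_{t_0}+\sum_{t<t_0}(s_t-s_{t+1})+(\hat\varphi(e)-s_0).$$
We have $0\le s_{t_0}\le\nu(e)<4Q\,2^{t_0}$, and the last term is 0 or 1. Each difference $s_t-s_{t+1}$ is a multiple of $2^t$ of absolute value $O(2^tL)\le2^tL^2$. By (4), it vanishes unless $e$ is $t$-free or $(t+1)$-free.

At most $2m^2$ differences are therefore nonzero on an edge of a top tree, and at most two on any other edge. Hence $\hat\varphi(e)$ has the form (3). With these requests no clipping occurs, and the network computes $\hat\varphi$. With all mask bits set to 1, it outputs $Y$. ∎

**Example 2.** For illustration, take $K=2$ and $m=1$. The word $01$ has one route through the hub $0{*}$ and one through the hub ${*}1$. Moving flow from one route to the other leaves the output unchanged, and this is the freedom that the links record.

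## 5 Adaptive $B_d$-generative Networks: Lower Bound

A decision tree of depth $q$ may contain almost $2^q$ different seed bits, so Theorem 1 gives only $q=\Omega(\log\log n)$. For a stronger bound, we apply Lemma 1 at many scales to a single output string.

**Theorem 3.** *For $1\le d\le n/2$, every $B_d$-generative network of decision depth $q$ satisfies*
$$q\ge\log(n/d)\qquad\text{and}\qquad(5q+2)(q+1)>\log n.$$

*Proof.* We may assume that no path queries a bit twice. Let $I_i$ be the set of bits in the $i$-th tree, and put $\Lambda=2^q$, so that $|I_i|\le\Lambda$. On a uniform seed, each output is 1 with probability at least $1/\Lambda$. Hence $d\ge n/\Lambda$, which is the first inequality.

Put $R=4\Lambda^5$, and suppose that the second inequality fails, so that $R^{q+1}\le n$. For $0\le j\le q$, let *window $j$* consist of the seed bits with degree in $(R^j,R^{j+1}]$. Let $H_j$ be the set of bits of degree greater than $R^{j+1}$. Then $|H_j|+1\le2\Lambda n/R^{j+1}$.

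For an assignment $\rho$ to $H_j$, let $P_j(\rho)$ be the set of positions whose tree has an accepting path that is consistent with $\rho$ and queries no bit of window $j$. Call this set *large* if its size is at least $d/(q+1)$. A large set has at least $n/\Lambda^2$ elements.

A sample of $\Lambda^2(|H_j|+1)$ uniform positions misses a given large set with probability at most $e^{-|H_j|-1}$. There are $2^{|H_j|}$ assignments $\rho$, so some such sample $S_j$ meets every large $P_j(\rho)$. Since $|N_{R^j}(i)|\le\Lambda R^j$,
$$\sum_{j=0}^q|N_{R^j}(S_j)|\le(q+1)\,\frac{2\Lambda^4n}{R}\le\frac n2.$$

Choose a $d$-set $Y$ that avoids all these neighbourhoods, and a seed $x$ with $f(x)=Y$. Let $\rho_j$ be the restriction of $x$ to $H_j$. A position of $P_j(\rho_j)$ can be made 1 by changing only bits of degree at most $R^j$. By Lemma 1, $P_j(\rho_j)$ is disjoint from $S_j$, so it is not large.

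Consequently, some $i\in Y$ belongs to none of the $q+1$ sets $P_j(\rho_j)$. The accepting path of $x$ in the $i$-th tree then queries a bit in each of $q+1$ disjoint windows, a contradiction. ∎

## 6 Adaptive $B_d$-generative Networks: Construction

The seed is now an edit script with $d$ *regular* operations and some *spare* operations. A regular operation can set one position from a short list. The spare operations reach the positions that the regular ones miss, and must be paid for by cancelling regular operations. The accounts are checked by tests, and a failed test cancels more regular operations than false accounts can gain.

**Theorem 4.** *For $1\le d\le n$, there exists a $B_d$-generative network with decision depth $O(\log(n/d)+\sqrt{\log n})$.*

*Proof.* Put $r=4^{\lceil\sqrt{\log n}\rceil}$ and $\mu=\lceil n/d\rceil$.

If $d<r^{12}$, then $\log(n/d)=\Omega(\log n)$, and the known construction suffices. A Beneš network [7] realizes every permutation of $2^{\lceil\log n\rceil}$ wires with $O(\log n)$ layers of switches. Output $i$ traces its wire backwards. It is 1 if the wire starts among the first $d$ inputs and a private mask bit is 1.

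Otherwise define $h\ge10$ by $r^{h+2}\le d<r^{h+3}$. Then $16^h\le r$. Take a complete $r$-ary tree of height $h$, and let $V_j$ be its set of $r^{h-j}$ nodes at height $j$. A node counts as its own ancestor and descendant. Distribute the $d$ regular operations evenly over the leaves, so that each leaf has between $r^2$ and $r^3$ of them. Let $\mathrm{vol}(v)$ be the number of regular operations below $v$. Each node of height at least 4 also has one spare operation.

*Fixed graphs.* If $|B|\le|A|\le n$, then bipartite graphs between $A$ and $B$ of the following two kinds exist.

- **(a)** Degrees are at most $r/2$ in $A$ and at most $r|A|/|B|$ in $B$. Every $X\subseteq A$ with $|X|\le|B|/r^2$ has at least $r|X|/4$ neighbours.
- **(b)** Degrees are at most $r^{14}$ in $A$ and at most $2r^{14}|A|/|B|$ in $B$. Any subsets of $A$ and $B$ that both have size at least $|B|/r^{13}$ are joined by an edge.

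To see this, let each element of $A$ choose $r/2$, respectively $r^{14}$, independent uniform neighbours. The degree bounds hold with probability $1-o(1)$ by the Chernoff bound. In (a), a violating $k$-set has at least $rk/4$ repetitions among its $rk/2$ choices. Each choice is a repetition with conditional probability at most $1/r$. So (a) fails with probability at most $\sum_{k\ge1}(n(4/r)^{r/4})^k=o(1)$. The failure probability in (b) is at most $(n^2e^{-r})^{\lceil|B|/r^{13}\rceil}=o(1)$.

Fix a graph of kind (b) from the positions to the regular operations. Fix graphs of kind (a) from the positions to $V_j$ for $4\le j\le h$, and from $V_{j+1}$ to $V_{j+4}$ for $0\le j\le h-4$.

*The seed.* The seed has the following fields.

1. Each regular operation has a binary address. It *matches* the one adjacent position, if any, that the address names.
2. Each node other than the root has a flag. A node is *open* if none of its ancestors is flagged.
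3. Each $u\in V_j$ with $j\le h-4$ points to a neighbour of its parent in $V_{j+4}$. In a separate field, each $w\in V_{j+4}$ points to nothing or to a child of one of its neighbours in $V_{j+1}$. There are at most $r^5$ such children.
4. Each $w\in V_j$ with $j\ge4$ has a bit $g_w$, a nonnegative integer $c_w$ of $\lceil\log(d+1)\rceil$ bits, and an integer $b_w$ with $|b_w|\le hr^{j-1}$. We fix $b_w=0$ at the root and at heights below 4.
5. The spare operation at $w\in V_j$ has an address. Its at most $\mu r^{j+4}$ adjacent positions have fixed distinct labels $(a_0,\dots,a_{j-1})\in[\mu r^5]\times[r]^{j-1}$. The address consists of one number in $[\mu r^5]$ and $j-1$ blocks of $r$ bits. It *matches* a position if the number equals $a_0$ and bit $a_k$ of block $k$ is 1 for every $k\ge1$.

We say that $w$ *credits* $u$ if they point to each other as in field 3, $u$ is flagged, and no proper ancestor of $u$ is flagged. Put $\mathrm{cr}(w)=\mathrm{vol}(u)$ in this case, and $\mathrm{cr}(w)=0$ if $w$ credits no node.

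*Tests.* Each node $w$ of height at least 4 should satisfy three conditions: every block of its address contains at most one 1, $c_w=\mathrm{cr}(w)$, and
$$b_w\ge g_w-c_w+\sum_{u\text{ unflagged child of }w}b_u.\tag{5}$$
The first and third conditions are checked by a Boolean circuit with $O(r\log n)$ gates of fan-in two. We add a seed bit for each gate, one test for each gate equation, and one test for the circuit's output. For the second condition, we use one test for each bit of $c_w$. Such a test computes $\mathrm{cr}(w)$ by reading two pointers and at most $h$ flags.

Every test has decision depth $O(\log r)$. The ancestors of a leaf have $O(hr\log n)\le r^2$ tests in total. At every leaf, assign these tests to distinct regular operations.

*The network.* A regular operation is *live* if its leaf is open and its test, if it has one, passes. The spare operation at $w$ is *live* if $w$ is open and $g_w=1$. Each position $i$ has a private selector in the seed, naming an adjacent operation or nothing. Output $i$ is 1 exactly when the selected operation is live and matches $i$. This takes $O(\log\mu+\log r+h)$ queries, which is the required bound.

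*Every output lies in $B_d$.* Fix a seed. The credited nodes have disjoint subtrees, and each is credited once. Their total volume is therefore $C=\sum_w\mathrm{cr}(w)$. A node has at most $r/2$ credited children, because they are credited by distinct neighbours of that node. Hence an open node of height $j$ has at least $(r/2)^j$ leaves with no credited ancestor.

Call an open node *faulty* if one of its tests fails. Give weight $(r/2)^j$ to each topmost faulty node, where $j$ is its height, and let $W$ be the total weight. Each leaf just counted under a faulty node contains a regular operation whose test fails. So at most $d-C-W$ regular operations are live, and each sets at most one position.

Let $G(v)$ be the number of positions set by spare operations in the subtree of $v$. Let $C(v)$ be the sum of $\mathrm{cr}(w)$ over that subtree, and $W(v)$ the weight in it. We claim that
$$G(v)\le b_v+C(v)+W(v)\tag{6}$$
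for every open $v$ with no faulty proper ancestor. We use induction on the height $j$. Below height 4, all terms vanish.

A spare operation at height $k$ matches at most $r^{k-1}$ positions, whatever its address. Thus $G(v)\le hr^{j-1}$. If $v$ is faulty, then $r\ge2h2^h$ gives
$$G(v)\le b_v+2hr^{j-1}\le b_v+(r/2)^j,$$
and (6) holds. If $v$ is not faulty, its own spare operation sets at most $g_v$ positions. Its flagged children contribute nothing. Then (6) follows from (5), the equality $c_v=\mathrm{cr}(v)$, and the induction hypothesis for the unflagged children.

At the root, (6) shows that spare operations set at most $C+W$ positions. The output therefore has weight at most $d$.

*Choosing the flags.* Since a selector may name nothing, it remains to generate each set $Y$ of size exactly $d$. Take a maximum matching between $Y$ and the regular operations. The two unmatched sets have equal size and no edge between them. By (b), fewer than $d/r^{13}<r^{h-10}$ operations are unmatched.

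Mark the leaves that contain unmatched operations. Call a node *blocked* if it has a marked ancestor. Repeat the following step as long as possible. If $U\subseteq V_j$, with $j\le h-4$, is a set of topmost marked nodes whose parents together have fewer than $|U|$ unblocked neighbours in $V_{j+4}$, mark those parents. The process ends, because every step marks a new node.

Let $P_j$ be the set of marked nodes in $V_j$. Put $p_j=|P_j|/|V_j|$ and $p=\sum_jp_j$. At every height, the fraction of blocked nodes is at most $p$. We show that $p\le r^{-9}$ throughout. Initially $p=p_0<r^{-10}$.

Suppose that the bound holds before a step. After the step, $p\le(r+1)r^{-9}\le r^{-7}$. In particular, no node above height $h-7$ is marked, and (a) applies to $P_{j+1}$ for every $j\le h-4$. The sets $U$ used so far at height $j$ are disjoint subsets of $P_j$. So $P_{j+1}$ has at most $|P_j|$ unblocked neighbours in $V_{j+4}$, and
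$$\frac r4|P_{j+1}|\le|P_j|+p|V_{j+4}|,\qquad\text{that is,}\qquad p_{j+1}\le4p_j+4pr^{-4}.$$
This gives $p_j\le4^j(p_0+2pr^{-4})$ for all $j$. Since $16^h\le r$, summation gives $p\le\frac r2(p_0+2pr^{-4})$. Hence $p\le rp_0\le r^{-9}$, as claimed.

When the process ends, flag exactly the topmost marked nodes. By Hall's theorem, the flagged nodes at each height $j$ can be matched to distinct unblocked neighbours of their parents in $V_{j+4}$. Set the pointers so that exactly these credits occur, and put $c_w=\mathrm{cr}(w)$. Every flagged node is now credited.

*Choosing the spare operations.* All regular operations at open leaves are matched. Let them set their matched positions. The remaining set $E_4\subseteq Y$ has size exactly $C$, and
$$C\le p\,r^{h+3}\le|V_4|/r^2.$$

For $j=4,5,\dots$, match $E_j$ into $V_j$. This is possible by (a) and Hall's theorem, as long as $|E_j|\le|V_j|/r^2$. A position matched to an unblocked node $w$ is set by the spare operation at $w$, with $g_w=1$ and with its own label as the address. The other positions form $E_{j+1}$, and $|E_{j+1}|\le p|V_j|\le|V_{j+1}|/r^2$. The root is unblocked, so every position is eventually set. Unused spare operations get $g_w=0$ and zero blocks.

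Finally, let $b_w$ be the sum of $g_u-c_u$ over the descendants $u$ of $w$ of height at least 4. At the root this sum is $|E_4|-C=0$, as required. A node $u$ of height $k$ has $|g_u-c_u|\le r^{k-1}$, so $|b_w|\le hr^{j-1}$ for $w\in V_j$. Blocked nodes contribute zero, so (5) holds with equality. With the correct gate values, all tests pass and the network outputs $Y$. ∎

## 7 Results and Discussion

Table 1 compares our bounds for Majority with the earlier ones.

| Measure | Earlier lower bound | Earlier upper bound | New lower bound | New upper bound |
|---|---|---|---|---|
| Locality | $\Omega(\sqrt{\log n})$ [5] | $O(\log^2n)$ [4] | $\Omega(\log n)$ | $O(\log n\,(\log\log n)^5)$ |
| Decision depth | $\Omega(\log\log n)$, from [5] | $O(\log n)$ [6, 7] | $\Omega(\sqrt{\log n})$ | $O(\sqrt{\log n})$ |

*Table 1: Exact generation of the $n$-bit strings of weight at least $n/2$.*

The lower bounds use only that every string of weight $d$ is generated and that no heavier string is. They therefore hold also for generating the strings of weight exactly $d$. We do not claim the upper bounds for that set, and none of our results concerns the output distribution.

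For graphs on a fixed set of $N$ vertices, put $n=\binom N2$ and add the output modulo 2 to the edge indicators of the source graph. All four theorems then apply to the graphs within $d$ edge insertions and deletions of the source, in the stated ranges of $d$. A ReLU network with binary seeds, depth $k$ and fan-in $\Delta$ has locality at most $\Delta^k$. For $1\le d\le n/2$, exact generation thus forces $\Delta^k=\Omega(\log N)$, whatever the size and weights of the network.

## 8 Conclusion

We studied how locally an edit budget can be enforced in exact generation. The optimal locality of a proof system for Majority is $(\log n)^{1+o(1)}$, so neither of the previously known exponents, $1/2$ and $2$, is the true one. The optimal decision depth is $\Theta(\sqrt{\log n})$, so adaptive access to the seed gives a quadratic saving.

Three questions remain. The first is whether the factor $(\log\log n)^5$ in Theorem 2 can be removed. The second is whether the random codes and graphs in our constructions can be replaced by explicit ones. The third is whether the same upper bounds hold for the strings of weight exactly $d$.
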